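# WHEN IS EVERY BANDWIDTH CONSISTENT IN KERNEL DISCRIMINANT ANALYSIS?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A classifier built from kernel density estimates is known to attain the Bayes risk at every fixed bandwidth when the priors are equal and the populations are shifts of one spherically symmetric unimodal density. In this paper, we ask which other two-class problems have this property. For the normal kernel we characterize them in all dimensions, assuming a unique Bayes rule and a mild tail condition. The Bayes boundary must be a harmonic cone, that is, a translate of the zero set of a homogeneous harmonic polynomial, and every such cone occurs. In all other problems, the consistent bandwidths are isolated. For a general spherically symmetric kernel, cones of degree $m$ occur if and only if the kernel is $m$ times monotone in the squared distance. The largest degrees for the uniform, Epanechnikov, biweight and triweight kernels are therefore 1, 2, 3 and 4. We also study unequal priors, using the normal kernel with class weights that depend on the bandwidth. The boundary must then be a quadric or a translated level set of a homogeneous harmonic polynomial. Among spherically symmetric location-shift models in two or more dimensions, only the normal model admits such a correction.

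*Key words and phrases:* Bayes risk, fixed bandwidth, harmonic cone, heat equation, location-shift models, multiply monotone kernels, scale space.

## 1. Introduction

Consider two populations in $R^d$ with densities $f_1,f_2$ and prior probabilities $\pi_1,\pi_2>0$. The Bayes rule classifies $x$ according to the sign of

$$u(x)=\pi_1f_1(x)-\pi_2f_2(x).$$

Given independent training observations $X_{j1},\ldots,X_{jn}$ from each population, kernel discriminant analysis (see e.g., Hand (1982) and Devroye, Györfi and Lugosi (1996)) replaces $f_j$ by

$$\hat f_{jh}(x)=n^{-1}h^{-d}\sum_{i=1}^nK\{(x-X_{ji})/h\}.$$

Here a *kernel* always means a bounded spherically symmetric density $K(x)=k(\|x\|^2)$, and ties are broken by a fair coin. We write $f_{jh}=E\hat f_{jh}$ and $u_h=\pi_1f_{1h}-\pi_2f_{2h}$. A fixed bandwidth $h$ is called *consistent* if the average misclassification probability tends to the Bayes risk as $n\to\infty$.

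Most of the theory for this classifier lets $h$ tend to zero (see e.g., Hall and Kang (2005)). Ghosh and Chaudhuri (2004, Theorem 2.1) found a situation in which this is unnecessary. If the priors are equal, the populations are shifts of one density, and both that density and the kernel are strictly decreasing functions of the norm, then every $h>0$ is consistent. Their result explains the long flat stretch that they observed in the error curve. It also raises a converse question: if every bandwidth is consistent, what must the populations look like?

A simple example shows that location shifts are not the whole answer. Take equal priors and two centered bivariate normal populations with unit variances and correlations $\rho$ and $-\rho$, where $0<\rho<1$. For the normal kernel,

$$\log\frac{f_{1h}(x)}{f_{2h}(x)}=\frac{2\rho x_1x_2}{(1+h^2)^2-\rho^2}.\tag{1.1}$$

The limiting class boundary is the pair of axes for every $h$, so every bandwidth is consistent. We shall see that this remains true for the Epanechnikov kernel and is false for the uniform kernel. We shall also meet examples with curved boundaries, in which no isometry interchanges the populations.

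Smoothing with the normal kernel solves the heat equation, so our question concerns solutions whose sign never changes. Points at which a solution vanishes for all time have been studied in integral geometry. For compactly supported data in the plane, Agranovsky and Quinto (1996) proved that such points lie on concurrent, equally spaced lines, apart from a finite set. They conjectured that in higher dimensions the hypersurface part lies in a harmonic cone. This has been shown for sets already known to be cones (Agranovsky, Volchkov and Zalcman (1999)), for finitely supported data (Agranovsky and Quinto (2001)), and for certain ruled surfaces in $R^3$ (Agranovsky (2015)). Time-invariant level surfaces in bounded domains are treated by Magnanini and Sakaguchi (2002) and, for sign-changing data, by Berti, Magnanini and Marini (2026).

These results do not cover our problem, where the data have full support and nothing is assumed about the dimension or the shape of the boundary. The difficult step is to show that the boundary has a vertex. We obtain one by using the fact that $u$ changes sign nowhere else. This gives the conclusion of the Agranovsky–Quinto conjecture in our setting, but does not settle the conjecture itself.

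## 2. Problems in Which Every Bandwidth is Consistent

We assume throughout that the Bayes rule is essentially unique and is not trivial.

**(A1)** The densities are bounded, $u\ne0$ almost everywhere (a.e.), and both $\{u>0\}$ and $\{u<0\}$ have positive measure.

Some condition on ties is needed. With equal priors, the normal kernel perfectly separates any two populations supported on small distant balls, at every bandwidth.

The *Bayes boundary* $Z$ is the closed set of points all of whose neighborhoods meet both $\{u>0\}$ and $\{u<0\}$ in positive measure. Writing $\tilde f(\xi)=\int e^{i\xi'x}f(x)\,dx$, we use either of the following tail conditions.

**(A2)** For some nonzero real homogeneous polynomial $Q$, of degree $m\geq 1$, we have $\tilde f_1(\xi)-\tilde f_2(\xi)=Q(i\xi)+o(\|\xi\|^m)$ as $\xi\to0$.

**(A2′)** Both populations have finite moments of all orders.

Condition (A2) holds whenever the moments up to some order are finite and do not all agree. It also holds, with $m=1$, for any two distinct shifts of a density, however heavy its tails. Condition (A2′) allows all the moments of the two populations to agree.

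Let $\mathcal L=\sum_i\partial_i^2$ be the Laplacian. A polynomial $P$ is *harmonic* if $\mathcal LP=0$. If $P$ is also nonzero and homogeneous of degree $m\ge1$, we call $\{x:P(x-a)=0\}$ a *harmonic cone of degree $m$*. Every square integrable function on the unit sphere $S$ has a unique orthogonal expansion in homogeneous harmonic polynomials of degrees $0,1,2,\ldots$, which we call its *harmonic components*.

### 2.1. The normal kernel

**Theorem 2.1.** *Suppose that (A1) and one of (A2), (A2′) hold, and that $K$ is the standard normal density $\phi$. Then the following statements are equivalent.*

(a) *The consistent bandwidths have an accumulation point in $(0,\infty)$.*

(b) *Every bandwidth is consistent.*

(c) *The priors are equal, and there are a point $a$ and a homogeneous harmonic polynomial $P$ of degree $m\ge1$ such that*

- *$P(x-a)u(x)>0$ a.e., and*
- *for almost every $r>0$, each harmonic component of $\theta\mapsto u(a+r\theta)$ vanishes wherever $P$ does.*

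*In particular, the Bayes boundary is then a harmonic cone.*

Thus, unless (c) holds, a compact interval of positive bandwidths contains only finitely many consistent ones.

Every harmonic cone occurs. Indeed, with equal priors, the densities

$$f_1=\frac{(1+P)^2\phi}{1+\int P^2\phi},\qquad f_2=\frac{(1-P)^2\phi}{1+\int P^2\phi}\tag{2.1}$$

make $u$ a positive multiple of $P\phi$, and so satisfy (c). In the plane, a harmonic cone consists of $m$ equally spaced lines through a point. In higher dimensions it can be curved. For $P=x_1^2+x_2^2-2x_3^2$, the region $\{P>0\}$ is connected and $\{P<0\}$ is not, so no isometry interchanges the populations in (2.1).

### 2.2. Other kernels

We call $K$ *$m$-monotone* if $(-1)^mk^{(m)}\ge0$ on $(0,\infty)$ in the sense of distributions. Equivalently (Williamson (1956)),

$$k(z)=\int_{(0,\infty)}(s-z)_+^{m-1}\,\nu(ds)\quad\text{a.e.}\tag{2.2}$$

for a nonnegative measure $\nu$, where $(s-z)_+^0$ is the indicator of $z<s$. A kernel is 1-monotone when it is nonincreasing in the norm.

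**Theorem 2.2.** *Suppose that (A1) and one of (A2), (A2′) hold, and let $K$ be any kernel.*

(a) *If every bandwidth is consistent, then statement (c) of Theorem 2.1 holds, with a degree $m$ for which $K$ is $m$-monotone.*

(b) *Conversely, suppose that statement (c) holds and $K$ is $m$-monotone. Then every bandwidth is consistent in each of the following cases: (i) $m=1$ or $d=2$; (ii) $u(x)=P(x-a)w(\|x-a\|)$ for some function $w$; (iii) $K$ is a scale mixture of normal densities.*

Together with (2.1), this identifies the possible boundaries for every kernel and every dimension.

**Corollary 2.1.** *Fix a kernel $K$, and consider the problems covered by Theorem 2.2 in which every bandwidth is consistent. Their Bayes boundaries are exactly the harmonic cones of those degrees $m$ for which $K$ is $m$-monotone.*

For the usual kernels we obtain the following list, which accounts for the example in Section 1.

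| Kernel | $k(z)$, up to a constant | Possible degrees |
|---|---|---|
| Uniform | $(1-z)_+^0$ | 1 |
| Epanechnikov | $(1-z)_+$ | 1, 2 |
| Biweight | $(1-z)_+^2$ | 1, 2, 3 |
| Triweight | $(1-z)_+^3$ | 1, 2, 3, 4 |
| Normal | $e^{-z/2}$ | all |

The proofs show that $P$ can be taken to be the polynomial $Q$ in (A2). If the populations have different finite means, then $m=1$, and (c) says that $u$ is odd under reflection in a hyperplane and positive on one side of it. For location families, this yields a converse to the theorem of Ghosh and Chaudhuri (2004) that needs no moments.

**Corollary 2.2.** *Let $f_j(x)=g(x-\mu_j)$, and suppose that (A1) holds whenever $\mu_1\ne\mu_2$. Every bandwidth is consistent for all $\mu_1\ne\mu_2$ if and only if the priors are equal, $K$ is 1-monotone, and $g$ is a.e. a strictly decreasing function of the distance from some point.*

Even with no tail condition, the boundary must be algebraic and harmonic.

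**Theorem 2.3.** *Assume only (A1). If every bandwidth is consistent for some kernel, then $\pi_1=\pi_2$ and there is a harmonic polynomial $D$ with $Du>0$ a.e.*

We have not determined whether $D$ must be homogeneous about a point in this generality, or whether Theorem 2.2(b) holds outside the three listed cases.

## 3. Bandwidth-Dependent Weights for Unequal Priors

With unequal priors, a very large bandwidth sends every observation to the more probable class (Ghosh and Chaudhuri (2004, Theorem 2.3)). One may try to repair this by assigning $x$ to the first class when

$$\hat f_{1h}(x)>c(h)\hat f_{2h}(x),\tag{3.1}$$

where $c(h)$ need not equal $\pi_2/\pi_1$. In this section the kernel is normal. We call a problem *correctable* if some positive function $c$, which may depend on the populations, makes (3.1) consistent for every $h$.

The $N(\mu_j,\sigma^2I)$ model is correctable, with $c(h)=(\pi_2/\pi_1)^{\sigma^2/(\sigma^2+h^2)}$. By (1.1), so is the example of Section 1, whose boundary is a hyperbola when the priors differ. Every ellipsoid also occurs. To see this, take $f_2=\phi$ and $f_1(x)=(x'Ax)\phi(x)$, with $A$ positive definite and of trace one. Then

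$$\frac{f_{1h}(x)}{f_{2h}(x)}=\frac{h^2}{1+h^2}+\frac{x'Ax}{(1+h^2)^2},$$

and the family of level sets does not depend on $h$. Nevertheless, the possible boundaries remain very restricted.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and the problem is correctable. Then $Du>0$ a.e. for a polynomial $D$ that either has degree at most two, or has the form $Q(x-a)-b$ with $Q$ harmonic. If $m=1$, the second form applies and the Bayes boundary is a hyperplane.*

This is a necessary condition, and we do not claim that every surface of these forms occurs. For spherically symmetric location-shift models there is an exact answer, for which one pair of locations and one pair of unequal priors suffice.

**Theorem 3.2.** *Let $d\ge2$, $\pi_1\ne\pi_2$ and $f_j(x)=g(x-\mu_j)$, where $g$ is spherically symmetric and $\mu_1\ne\mu_2$. Under (A1), the problem is correctable if and only if $g$ is normal.*

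The restriction to $d\ge2$ is needed. On the line, any log-concave $g$ gives monotone likelihood ratios before and after smoothing, and one can take $c(h)$ to be the value of $f_{1h}/f_{2h}$ at the Bayes cut point.

## Appendix: Proofs

Condition (A1) is in force throughout. On each component of $R^d\setminus Z$, the function $u$ has one sign a.e. In particular, $Z$ is not empty. Let $U(\cdot,t)$ be the convolution of $u$ with the $N(0,tI)$ density, so that $\partial_tU=\frac12\mathcal LU$.

Call $x$ *balanced* if $\int_Su(x+r\theta)\,d\theta=0$ for almost every $r>0$. In that case, $\int\chi(\|x-y\|)u(y)\,dy=0$ for every bounded measurable $\chi$. For the normal kernel, Lemma 2.2(a) below is the familiar balance law (see e.g., Magnanini and Sakaguchi (2002)).

**Lemma 2.1.** *For any kernel and any $c,h>0$, the rule comparing $\hat f_{1h}$ with $c\hat f_{2h}$ is consistent if and only if $u\,(f_{1h}-cf_{2h})>0$ a.e. In that case $f_{1h}=cf_{2h}$ on $Z$.*

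**Proof of Lemma 2.1.** The excess risk is $\int|u|p_n$, where $p_n(x)$ is the probability of disagreeing with the Bayes rule at $x$. By the Law of Large Numbers, $p_n(x)$ tends to 0 or 1 according as $u(f_{1h}-cf_{2h})$ is positive or negative at $x$. If $f_{1h}(x)=cf_{2h}(x)$, it tends to $1/2$, by the Central Limit Theorem or, when the variance is zero, by the tie rule. Dominated convergence proves the first claim. The second follows because the $f_{jh}$ are continuous. ∎

**Lemma 2.2.** (a) *If, for some kernel, $u_h(x)=0$ for all $h$, then $x$ is balanced.*

(b) *Suppose that all points of $Z$ are balanced. Then $Z$ is a null set and, for $x\notin Z$ and $t>0$, $U(x,t)$ is nonzero with the sign that $u$ has near $x$. Hence every bandwidth is consistent for the normal kernel.*

**Proof of Lemma 2.2.** (a) The function $A(r)=r^{d-1}\int_Su(x+r\theta)\,d\theta$ is integrable and $O(r^{d-1})$. It satisfies $\int_0^\infty k(r^2/h^2)A(r)\,dr=0$ for all $h$. Multiplying by $h^{-z-1}$, where $0<z<d$, and integrating over $h$ gives

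$$\int_0^\infty k(s^2)s^{z-1}ds\cdot\int_0^\infty A(r)r^{-z}dr=0.$$

The first factor is finite and positive, so $A=0$ a.e. by uniqueness of the Mellin transform.

(b) The function $U(\cdot,t)$ is real analytic, is not identically zero, and vanishes on $Z$. So $Z$ is null. Let $B$ be Brownian motion started at $x\notin Z$, and let $\tau$ be its hitting time of $Z$. On $\{\tau<t\}$, the strong Markov property gives $E\{u(B_t)\mid\mathcal F_\tau\}=U(B_\tau,t-\tau)=0$. The event $\{\tau=t\}$ has probability zero, since it implies $B_t\in Z$. Therefore $U(x,t)=E\{u(B_t);\tau>t\}$. The event $\{\tau>t\}$ has positive probability, and on it $B_t$ lies in the component of $R^d\setminus Z$ containing $x$. ∎

**Lemma 2.3.** *Suppose that all points of $Z$ are balanced. Then $\pi_1=\pi_2$, and $\int_1^\infty t^N|U(x_0,t)|\,dt=\infty$ for some point $x_0$ and positive integer $N$. Moreover, (A2′) implies (A2).*

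**Proof of Lemma 2.3.** For $x\in Z$ we have $0=(2\pi t)^{d/2}U(x,t)\to\pi_1-\pi_2$ as $t\to\infty$.

Choose $s>0$ and $\omega\in S$ with $\tilde u(s\omega)\ne0$. Suppose that there are $x_j\in Z$ with $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to\omega$. Then

$$\int\exp\Big\{is\frac{x_j'y}{\|x_j\|}-is\frac{\|y\|^2}{2\|x_j\|}\Big\}u(y)\,dy=0,$$

because the exponential is a bounded function of $\|x_j-y\|$. In the limit $\tilde u(s\omega)=0$, a contradiction. Hence $Z$ misses a connected open set $\Gamma=\{x:\|x\|>R,\ \|x/\|x\|-\omega\|<\epsilon\}$. By Lemma 2.2(b), we may suppose that $U>0$ on $\Gamma\times(0,\infty)$.

Fix $x_0\in\Gamma$. The parabolic Harnack inequality (see e.g., Evans (2010, Section 7.1)) provides $\delta>0$ such that every positive solution $V$ of the heat equation on $\Gamma\times(0,\infty)$ satisfies

$$V(y,t+3)\ge\delta V(x,t)\qquad\text{for }x,y\in\{x_0,2x_0\},\ t\ge1.$$

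Apply this to $U(2^ix,4^it)$. Starting at any time that is at least $4^i$, we can move between $2^ix_0$ and $2^{i+1}x_0$ in time $3\cdot4^i$, at the cost of a factor $\delta$. Going out to $2^jx_0$ and back gives

$$U\{x_0,t+2(4^j-1)\}\ge\delta^{2j}U(x_0,t),\qquad 1\le t\le2.$$

The integral in the lemma therefore diverges once $4^N\delta^2>1$.

Finally, assume (A2′). If all moments of $u$ vanished, then $|\tilde u(\xi)|\le C_r\|\xi\|^r$ for every $r$. Fourier inversion would give $U(x_0,t)=O(t^{-r/2})$ for every $r$, which is impossible. The first nonzero Taylor term of $\tilde u$ now gives (A2). ∎

The next proposition is the main step. The appearance of a harmonic polynomial at the first nonvanishing moment is classical (see Agranovsky and Quinto (1996)). So is the use of orthogonality to exclude factors of constant sign, as in the theorem of Brelot and Choquet (1955). The vertex comes from the next terms of the expansion, in Steps 4 and 5.

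**Proposition 2.1.** *Assume (A2), let $K=\phi$, and suppose that $u\{f_{1h}-c(h)f_{2h}\}>0$ a.e. for each $h$. Then $Du>0$ a.e. for a polynomial $D$ such that either $\deg D\le2$, or $Q$ is harmonic and $D(x)=Q(x-a)-b$. The second alternative holds if $m=1$, and it holds with $b=0$ if $c\equiv1$.*

**Proof of Proposition 2.1.** Translation does not change $Q$, so assume that $0\in Z$. Put $\eta_h=f_{1h}/f_{2h}-1$, which equals $c(h)-1$ on $Z$. Unless stated otherwise, limits are as $h\to\infty$.

*Step 1: the limit at large scales.* By (A2), $|\tilde f_1(\xi)-\tilde f_2(\xi)|\le C\|\xi\|^m$ for all $\xi$. Fourier inversion and dominated convergence give

$$h^{d+m}(f_{1h}-f_{2h})(hy)\to Q(-\nabla)\phi(y),\qquad h^df_{2h}(hy)\to\phi(y),\tag{A.1}$$

uniformly and with all derivatives. We have $Q(-\nabla)\phi=H\phi$, where $H$ is the Hermite polynomial

$$H=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\mathcal L^jQ.\tag{A.2}$$

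Integration by parts shows that

$$\int RH\phi=0\quad\text{for every polynomial $R$ of degree less than $m$.}\tag{A.3}$$

Let $G_h(y)=h^m\{\eta_h(hy)-\eta_h(0)\}$. Then $u(hy)G_h(y)>0$ a.e., and $G_h\to\bar H=H-H(0)$ locally uniformly with all derivatives. For $\lambda>0$ it follows that $G_h(y)G_{h/\lambda}(\lambda y)\ge0$, and hence $\bar H(y)\bar H(\lambda y)\ge0$. Let $H_l$ be the nonzero homogeneous part of $\bar H$ of lowest degree $l$, where $1\le l\le m$. Dividing by $\lambda^l$ and letting $\lambda\to0$ gives $H_l\bar H\ge0$.

Call the case $l=2$, $H(0)\ne0$ *exceptional*. It cannot arise if $m=1$. It cannot arise if $c\equiv1$ either, since then $\eta_h(0)=0$ and so $H(0)=0$.

Outside the exceptional case, $H$ has no part of degree $l-2$, so $\mathcal LH_l=0$ by (A.2). Then $\int H_l\phi=H_l(0)=0$, and $\int H_lH\phi=\int H_l\bar H\phi>0$. By (A.3), $l=m$. Thus $Q$ is harmonic and $H=\bar H=Q$.

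*Step 2: a polynomial with the sign of $u$.* Let $F_h(x)=h^lG_h(x/h)$. Then $uF_h>0$ a.e. and $F_h=0$ on $Z$. Taylor's theorem gives $F_h=R_h+H_l+o(1)$ locally uniformly, where $R_h$ is a polynomial of degree less than $l$. Along some sequence of bandwidths, either $R_h$ converges, or its norm tends to infinity and $R_h/\|R_h\|$ converges. In both cases we obtain a nonzero polynomial $D$ of degree at most $l$ with $Du>0$ a.e. This settles the exceptional case, which we exclude from now on.

We claim that

$$\text{no nonzero polynomial $R$ of degree less than $m$ satisfies $Ru\ge0$ a.e.}\tag{A.4}$$

Otherwise $R(hy)G_h(y)\ge0$, and the leading homogeneous part $R^*$ of $R$ satisfies $R^*Q\ge0$. Since $H=Q$, this contradicts (A.3). So the first case above must occur. Along a sequence, to which we now restrict $h$,

$$F_h\to D=Q+\text{terms of lower degree}.$$

*Step 3: every polynomial vanishing on $Z$ is a multiple of $D$.* We use the following fact (Bochnak, Coste and Roy (1998, Theorem 4.5.1)): an irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set.

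By (A.4), $D$ has no nonconstant factor of constant sign, and in particular no square factor. Hence $D=D_1\cdots D_r$, where the $D_i$ are irreducible, pairwise nonproportional, and change sign. Every zero of $D$ at which $\nabla D\ne0$ belongs to $Z$. So if a polynomial $p$ vanishes on $Z$, then $p\,\partial_jD$ vanishes on $\{D=0\}$ and is divisible by each $D_i$. If $j$ is chosen with $\partial_jD_i\not\equiv0$, then $D_i$ does not divide $\partial_jD$. Thus each $D_i$ divides $p$. In particular, a polynomial of degree less than $m$ that vanishes on $Z$ is zero.

*Step 4: a finer expansion.* The derivatives of $G_h$ of order greater than $m$ tend to zero. The derivatives of $F_h$ of orders $m+1$ and $m+2$ are therefore $o(h^{-1})$ and $o(h^{-2})$, respectively, locally uniformly. If $T_h$ is the Taylor polynomial of $F_h$ at 0 of degree $m+1$, then $F_h=T_h+o(h^{-2})$ locally in $C^2$. In particular, $T_h=o(h^{-2})$ at each point of $Z$.

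The polynomials of degree at most $m+1$ form a finite-dimensional space. So there is a finite set $Z_0\subset Z$ such that those vanishing on $Z_0$ vanish on $Z$. The distance from $T_h$ to the null space of evaluation on $Z_0$ is $o(h^{-2})$. By Step 3,

$$F_h=(\alpha_h+\beta_h'x)D+o(h^{-2})\quad\text{locally in }C^2.\tag{A.5}$$

The terms of degree $m+1$ in $T_h$ show that $\beta_h=o(h^{-1})$. Since $F_h\to D$, we also have $\alpha_h\to1$.

*Step 5: the vertex.* With $t=h^2$, both $f_{jh}$ solve the heat equation. Therefore

$$\partial_t\eta_h=\tfrac12\mathcal L\eta_h+(\nabla\log f_{2h})'\nabla\eta_h.$$

The left side takes the same value at all points of $Z$. Since $F_h=h^{2m}\{\eta_h-\eta_h(0)\}$, there are constants $\gamma_h$ such that

$$\tfrac12\mathcal LF_h+(\nabla\log f_{2h})'\nabla F_h=\gamma_h\quad\text{on }Z,$$

and $\gamma_h=0$ if $c\equiv1$. The second limit in (A.1) gives $\nabla\log f_{2h}(x)=e_h-h^{-2}x+o(h^{-2})$, where $e_h=\nabla\log f_{2h}(0)=o(h^{-1})$. Substitute this and (A.5), and use $D=0$ on $Z$. For each $x\in Z$ we get

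$$\tfrac12(\alpha_h+\beta_h'x)\mathcal LD+(\beta_h+\alpha_he_h)'\nabla D-h^{-2}x'\nabla D=\gamma_h+o(h^{-2}).\tag{A.6}$$

In the limit, $\mathcal LD$ equals the constant $\kappa=2\lim\gamma_h$ on $Z$, and hence everywhere by Step 3.

Now multiply (A.6) by $h^2$. On $Z$, the function $x'\nabla D$ is a pointwise limit of linear combinations of the functions $\partial_jD$, $\kappa x_j$ and 1. If $c\equiv1$, only the $\partial_jD$ are needed. A finite-dimensional space of functions is closed under pointwise limits. Hence there are vectors $a,v$ and a constant $b_0$ such that

$$(x-a)'\nabla D-mD=\kappa v'x+b_0\quad\text{on }Z,\tag{A.7}$$

with right side zero if $c\equiv1$. By Euler's identity for $Q$, the left side has degree less than $m$.

If $c\equiv1$, Step 3 shows that the left side vanishes identically. So $D(a+\cdot)$ is homogeneous of degree $m$, and it equals $Q$.

For general $c$ and $m\ge3$, Step 3 again makes (A.7) an identity. Comparing homogeneous parts about $a$ shows that $D(a+\cdot)-Q$ has degree at most one. Then $\kappa=\mathcal LD=0$, and (A.7) forces this difference to be constant. For $m=2$ the first alternative holds, and for $m=1$ we already have $D=Q-b$. ∎

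**Proof of Theorem 2.1.** Clearly (b) implies (a). If (a) holds and $x\in Z$, the real analytic function $h\mapsto u_h(x)$ vanishes at each consistent bandwidth, and hence identically. By Lemma 2.2, both (a) and (b) are thus equivalent to all points of $Z$ being balanced. When this is so, Lemma 2.3 and Proposition 2.1 give $\pi_1=\pi_2$ and $P(x-a)u(x)>0$ a.e., with $P=Q$ harmonic.

It remains to show that, when $P(x-a)u(x)>0$ a.e., balance on $Z$ is equivalent to the last condition in (c). This is the standard description for cones (cf. Agranovsky, Volchkov and Zalcman (1999)). Take $a=0$. A nonconstant harmonic polynomial takes both signs near each of its zeros, so $Z=\{P=0\}$. For $d=1$, both conditions say that $u$ is odd. For $d\ge2$, since $Z$ is a cone, balance on $Z$ is equivalent to

$$\int e^{\lambda\omega'y-s\|y\|^2}u(y)\,dy=0\qquad(\lambda\in R,\ s>0,\ \omega\in Z\cap S).$$

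Expand in $\lambda$ and invert the Laplace transform in $s$. The condition becomes $\int_S(\omega'\theta)^ju(r\theta)\,d\theta=0$ for all $j\ge0$, all $\omega\in Z\cap S$ and almost every $r$. By continuity in $\omega$, one null set of radii serves for all $j$ and $\omega$. The component of degree $l$ takes the value $\int_SC_l(\omega'\theta)u(r\theta)\,d\theta$ at $\omega$, where $C_l$ is a polynomial of exact degree $l$ (see e.g., Müller (1966)). The equivalence follows. ∎

**Proof of Theorem 2.2.** (a) By Lemmas 2.1 and 2.2, every bandwidth is also consistent for the normal kernel. So (A2) and statement (c) hold, with $P=Q$. Take $a=0$.

The Fourier transform of $h^{d+m}u_h(hy)$ is $h^m\tilde u(\xi/h)\tilde K(\xi)$. It is bounded by $C\|\xi\|^m$ and tends to $\frac12Q(i\xi)\tilde K(\xi)$ as $h\to\infty$. Since $Q(y)u_h(hy)\ge0$, the distribution $Q\cdot Q(-\nabla)K$ is nonnegative. For homogeneous harmonic $Q$ and smooth $k$, Hobson's identity states that

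$$Q(-\nabla)\{k(\|y\|^2)\}=(-2)^mk^{(m)}(\|y\|^2)Q(y).$$

By mollifying $k$, it holds for our kernel in the sense of distributions on $y\ne0$. Testing against $\chi(\|y\|^2)$, with $\chi\ge0$ smooth and compactly supported in $(0,\infty)$, gives

$$\big\langle(-1)^mk^{(m)},\,z^{m+d/2-1}\chi(z)\big\rangle\ge0.$$

So $K$ is $m$-monotone.

(b) Case (iii) follows by integrating the conclusion of Lemma 2.2(b) over the mixing distribution. In the other cases, take $a=0$. By (2.2) and scaling, it suffices to prove that $P(x)(K*u)(x)>0$ when $P(x)\ne0$ and $k(z)=(s-z)_+^{m-1}$, $s>0$. For $x=\|x\|\omega$ and $y=r\theta$, we have $k(\|x-y\|^2)=F(\omega'\theta)$, where

$$F(\tau)=(2r\|x\|)^{m-1}(\tau-\tau_0)_+^{m-1},\qquad\tau_0=\frac{\|x\|^2+r^2-s}{2r\|x\|}.$$

*Case (i).* If $m=1$, let $\mathcal G$ be the group generated by the reflection in $\{P=0\}$. Harmonic polynomials vanishing on this hyperplane are odd under the reflection. If $d=2$ and $m\ge2$, rotate so that $P$ is a positive multiple of $r^m\sin m\beta$ in polar coordinates, and let $\mathcal G$ be the group generated by the reflections in its zero lines. The only components allowed by (c) are then multiples of $\sin jm\beta$.

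In both situations $u(gy)=\det(g)u(y)$ for $g\in\mathcal G$, and $K*u$ has the same symmetry. Let $W$ be the half-space $\{P>0\}$ or the sector $0<\beta<\pi/m$, respectively. For $x\in W$,

$$(K*u)(x)=\int_WM(x,y)u(y)\,dy,\qquad M(x,y)=\sum_{g\in\mathcal G}\det(g)\,k(\|x-gy\|^2).$$

For $m=1$ we have $M\ge0$, because $y$ is closer to $x$ than its mirror image is. This is the reflection argument of Ghosh and Chaudhuri (2004).

For $d=2$ and $m\ge2$, put $\Psi(v)=\sum_jF(\tau_j)$ for $|v|\le1$, where $\tau_1,\ldots,\tau_m$ are the roots of $T_m(\tau)=v$ and $T_m$ is the Chebyshev polynomial. When $v=\cos m\gamma$, these roots are the numbers $\cos(\gamma+2\pi j/m)$. So if $x$ and $y$ have polar angles $\alpha$ and $\beta$,

$$M(x,y)=\Psi\{\cos m(\alpha-\beta)\}-\Psi\{\cos m(\alpha+\beta)\}.$$

The first argument exceeds the second by $2\sin m\alpha\sin m\beta>0$. The function $\Psi$ is continuous on $[-1,1]$ and locally Lipschitz in the interior, with $\Psi'(v)=\sum_jF'(\tau_j)/T_m'(\tau_j)$ a.e. This sum is $2^{1-m}$ times the divided difference of $F'$ at $\tau_1,\ldots,\tau_m$. It is nonnegative because $F^{(m-1)}$ is nondecreasing. Hence $M\ge0$.

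For strict positivity in both situations, let $y_0=(1+\sqrt s/\|x\|)x$. Then $\|x-y_0\|^2=s<\|x-gy_0\|^2$ for $g\ne I$. So $M(x,y)=k(\|x-y\|^2)>0$ on an open set of points near $y_0$.

*Case (ii).* We may assume $d\ge2$, since $d=1$ forces $m=1$. The Funk–Hecke and Rodrigues formulas (Müller (1966)) give, for a constant $C>0$,

$$\int_SF(\omega'\theta)P(\theta)\,d\theta=CP(\omega)\int_{-1}^1F(\tau)\Big(-\frac d{d\tau}\Big)^m(1-\tau^2)^{m+(d-3)/2}\,d\tau.$$

After $m$ integrations by parts, the last integral is a positive multiple of $(1-\tau_0^2)_+^{m+(d-3)/2}$. This is nonnegative for all $r$, and positive when $|\,\|x\|-r\,|<\sqrt s<\|x\|+r$. Since $w>0$ a.e., integration over $r$ finishes the proof. ∎

**Proof of Corollary 2.1.** Necessity is Theorem 2.2(a). For sufficiency, apply Theorem 2.2(b)(ii) to translates of (2.1). ∎

**Proof of Corollary 2.2.** Here (A2) holds with $Q(x)=(\mu_1-\mu_2)'x$. Under the stated conditions, $u$ is odd about a hyperplane and positive on one side, so sufficiency follows from Theorem 2.2(b)(i).

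Conversely, Theorem 2.2(a) gives the conditions on the priors and on $K$. It also shows that, for $\mu\ne0$, the function $g(x-\mu)-g(x+\mu)$ is odd under the reflection $\sigma$ in some hyperplane orthogonal to $\mu$. Then $g\circ\sigma-g$ is integrable and has period $2\mu$, so it is zero. The isometries preserving $g$ form a compact group and so have a common fixed point, which we take as the origin. This group contains a reflection in every direction, so $g$ is spherically symmetric.

The sign condition now reads $g(x-\mu)>g(x+\mu)$ for almost every $x$ with $\mu'x>0$. By Fubini's theorem, $g(y)>g(z)$ for almost every pair with $\|y\|<\|z\|$. ∎

**Proof of Theorem 2.3.** By Lemmas 2.1 and 2.2, all points of $Z$ are balanced, and $U(x,\cdot)$ has a single sign for each $x$. Lemma 2.3 gives $\pi_1=\pi_2$ and supplies $x_0$ and $N$. Put

$$V_\epsilon(x)=\int_1^\infty t^Ne^{-\epsilon t}U(x,t)\,dt.$$

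Spatial derivatives of $U$ of order $2N+4$ are $O(t^{-N-2})$ uniformly in $x$. Hence, as $\epsilon\to0$, $V_\epsilon$ differs from a polynomial of degree less than $2N+4$ by $O(1)$, locally in $C^2$. The norm $M_\epsilon$ of this polynomial tends to infinity, because $|V_\epsilon(x_0)|\to\infty$. Along a sequence, $V_\epsilon/M_\epsilon$ therefore converges locally in $C^2$ to a nonzero polynomial $D$, and $Du>0$ a.e.

Integration by parts gives

$$\tfrac12\mathcal LV_\epsilon(x)=-e^{-\epsilon}U(x,1)+\int_1^\infty(\epsilon-N/t)\,t^Ne^{-\epsilon t}U(x,t)\,dt.$$

Since $U(x,\cdot)$ has one sign, the right side is at most $C_T+(\epsilon+N/T)|V_\epsilon(x)|$ in absolute value, for every $T>1$. Dividing by $M_\epsilon$ and passing to the limit gives $|\mathcal LD|\le(2N/T)|D|$. As $T$ is arbitrary, $\mathcal LD=0$. ∎

**Proof of Theorem 3.1.** Combine Lemma 2.1 and Proposition 2.1. ∎

**Proof of Theorem 3.2.** The correction for normal $g$ was given in Section 3. Conversely, suppose that the problem is correctable. By Theorem 3.1 with $m=1$, there is a constant $\beta$ such that $u(x)$ has a.e. the sign of $\|x-\mu_2\|^2+\beta-\|x-\mu_1\|^2$.

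Suppose that $\beta=0$, and write $g(x)=g_0(\|x\|)$. Let $r>\|\mu_1-\mu_2\|/2$. The map $x\mapsto(\|x-\mu_1\|,\|x-\mu_2\|)$ has rank two off the line through $\mu_1$ and $\mu_2$, and its image contains a neighborhood of $(r,r)$. So $\pi_1g_0(r_1)-\pi_2g_0(r_2)$ has the sign of $r_2-r_1$ for almost every $(r_1,r_2)$ near $(r,r)$. Average over $(r-\epsilon,r)\times(r,r+\epsilon)$ and over its transpose, and let $\epsilon\to0$. At each Lebesgue point $r$ of $g_0$ we get $(\pi_1-\pi_2)g_0(r)=0$. Thus $g$ has compact support, contrary to (A1). Hence $\beta\ne0$.

Write the convolution of $g$ with the $N(0,tI)$ density as $\psi(\|x\|^2,t)$. The function $\psi$ is entire in its first argument $z$, is positive for $z\ge0$, and satisfies $\psi_t=2z\psi_{zz}+d\psi_z$. Since $d\ge2$, the value of $\|x-\mu_2\|^2$ ranges over a half-line as $x$ ranges over $Z$. By Lemma 2.1 and analyticity,

$$\psi(z+\beta,t)=c(\sqrt t)\,\psi(z,t)\quad\text{for all }z.$$

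In particular, $c$ is smooth. Put $\lambda(t)=-\beta^{-1}\log c(\sqrt t)$ and $p=e^{\lambda z}\psi$. Then $p$ is positive and has period $|\beta|$ in $z$, and the heat equation becomes

$$p_t-d(p_z-\lambda p)=z\{2p_{zz}-4\lambda p_z+(2\lambda^2+\lambda_t)p\}.$$

The left side and the expression in braces are both periodic in $z$, so the latter vanishes. Integrating it over a period gives $2\lambda^2+\lambda_t=0$. Hence $p_{zz}=2\lambda p_z$, and $p_z$ is a multiple of $e^{2\lambda z}$. Its integral over a period is zero, so $p_z=0$.

The smoothed density is therefore normal. Dividing its characteristic function by $e^{-t\|\xi\|^2/2}$ shows that $g$ is normal. ∎
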